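# Sharp Bounds on the Value of Information at a Random Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Lara and Gossner bound the value of information by a constant times the variance of the posterior, at priors where choices respond smoothly to beliefs. We study how large the best such constant can be, for an arbitrary compact decision problem with $n$ states and a random prior. There are two main results. 1) Let information be priced by Shannon's measure, and let the prior have independent unimodal log-weights. The number of signals needed for an optimal purchase, minus one, is stochastically dominated by a sum of $n$ independent Bernoulli variables with explicit parameters. This bounds the distribution of the constant, and an insurance example attains the whole dominating law in the limit. 2) For Dirichlet priors with Shannon's measure, and for radially nonincreasing priors with the variance, we find the exact worst case among agents with stakes at most one. It is the agent who is offered all unit bets that are fair at the mean prior. The resulting Shannon bounds on the marginal value of information remain sharp for smooth decision problems and Brownian signals.

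## 1. Introduction

How much a unit of information is worth to an agent depends on how close she is to changing her mind. De Lara and Gossner [3] make this precise through the geometry of the set of payoff vectors. Suppose the agent is *flexible* at her prior $p$, that is, this set is smooth and positively curved at the action she chooses. They prove that, for some constant $C$, every random posterior $\mathbf q$ has value
$$\mathrm{VoI}(\mathbf q)\le C\,\mathbb E\|\mathbf q-p\|^2. \tag{1}$$
If she is *undecided* between several actions, no such constant exists. As they note, $C$ depends on the whole decision problem.

Alexandrov's theorem removes the flexibility assumption at almost every prior, but gives no control of $C$. A problem with many actions has many surfaces of indifference, and one could try to pack them so that $C$ is large nearly everywhere. We determine how far this can go, drawing the prior at random and constraining only the size of payoffs.

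The best constant is the lowest unit price at which the agent is content to buy no information. At a lower price, we can measure the failure of the bound by the number of signals she needs for an optimal purchase. With $n$ states, this number can equal $n$ at any price.

Our first result concerns Shannon's measure of information and priors with independent unimodal log-weights. The number of signals beyond the first is stochastically at most the number of successes in $n$ independent trials, although the decision problem may couple the states arbitrarily. For a uniform prior, payoffs in $[0,1]$ and price $\lambda$, each trial succeeds with an explicit probability $\tau(\lambda)\le 1/(e\lambda)$. In particular, the best constant is at most $\lambda$ on a proportion at least $(1-\tau(\lambda))^n$ of priors. No smaller number than $\tau(\lambda)$ works for all $n$.

Our second result is exact for every $n$. It covers Dirichlet priors with Shannon's measure, and radially nonincreasing priors with the variance used in (1). Among agents with stakes at most one, a single agent maximizes the probability of buying information at all prices simultaneously. She is undecided between all her actions at the mean prior.

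Finally, assuming flexibility at every prior does not improve the bounds on the constant. In the Shannon case, neither does restricting attention to vanishingly small Brownian signals.

Sect. 2 sets up the model and Sect. 3 states the main results. Sect. 4 gives the insurance example, Sect. 5 treats marginal values, and Sect. 6 discusses earlier work. Background and the remaining proofs are in the Appendix.

## 2. Model, price of information and random priors

The set of states is $K=\{1,\dots,n\}$, with $n\ge2$. We write $\Delta$ for the simplex of beliefs and $\Delta^\circ$ for the beliefs with full support. Exponentials, logarithms, products and quotients of vectors are taken coordinatewise.

A *menu* is a nonempty compact set $A\subset\mathbb R^K$ of payoff vectors, called actions. Its *value function* is $v_A(p)=\max_{a\in A}\langle p,a\rangle$. Its *range* in state $k$ and its *stake* are
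$$r_k=\max_{a,\tilde a\in A}(a_k-\tilde a_k),\qquad \max_{a\in A}\max_{k,l}(a_k-a_l).$$
All these numbers are at most one when payoffs lie in $[0,1]$. We call $A$ *flexible* if it is a convex body with $C^2$ boundary and everywhere positive curvature. The agent is then flexible, in the sense of [3], at every $p\in\Delta^\circ$.

### Value and price of information

An *information structure* at $p\in\Delta^\circ$ is a $\Delta$-valued random variable $\mathbf q$ with mean $p$. Its value and its quantity are
$$\mathrm{VoI}_A(\mathbf q)=\mathbb E\,v_A(\mathbf q)-v_A(p),\qquad I(\mathbf q)=\mathbb E\,h(\mathbf q)-h(p).$$
In the *quadratic case*, $h(q)=\|q\|^2$ and $I$ is the variance in (1). In the *Shannon case*, $h(q)=\sum_kq_k\log q_k$ and $I$ is mutual information. Mutual information lies between the variance and the variance divided by $\min_kp_k$. In either case, therefore, (1) amounts to the finiteness of the *best constant*
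$$\Lambda_A(p)=\sup\{\mathrm{VoI}_A(\mathbf q)/I(\mathbf q):\ \mathbb E\,\mathbf q=p,\ I(\mathbf q)>0\}.$$

In the Shannon case, for a price $\lambda>0$, let $N_{A,\lambda}(p)$ be the least number of values taken by a maximizer of $\mathrm{VoI}_A(\mathbf q)-\lambda I(\mathbf q)$. Thus
$$N_{A,\lambda}(p)=1\iff \Lambda_A(p)\le\lambda .$$
The following description is known from rational inattention theory [2, 9, 11], where $N_{A,\lambda}$ is the size of a smallest optimal *consideration set*. We prove it in Sect. A.1 for completeness.

**Proposition 1.** *In the Shannon case, let $B=\mathrm{co}\{e^{a/\lambda}:a\in A\}$, and let $b$ be the unique maximizer of $\langle p,\log b\rangle$ over $B$. It is characterized by*
$$\langle p/b,\ \tilde b-b\rangle\le0\qquad\forall\,\tilde b\in B. \tag{2}$$
*Then $\max_{\mathbf q}\,[\mathbb E\,v_A(\mathbf q)-\lambda I(\mathbf q)]=\lambda\langle p,\log b\rangle$, and $N_{A,\lambda}(p)$ is the least $N$ for which*
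$$b=\sum_{i=1}^N\nu_i\,e^{a^i/\lambda},\qquad a^i\in A,\quad \nu_i>0,\quad \sum_i\nu_i=1. \tag{3}$$
*For any such representation, the vectors $q^i=p\,e^{a^i/\lambda}/b$ are beliefs. Drawn with probabilities $\nu_i$, they form an optimal information structure.*

**Example 2.** The agent earns one if she names the state correctly. At the barycenter of $\Delta$, symmetry gives $N_{A,\lambda}=n$ for every $\lambda$. With two states, (2) gives $\Lambda_A(p)=1/|\log(p_1/p_2)|$. The constant thus exceeds $\lambda$ on a proportion $\tanh(1/(2\lambda))$ of priors.

### Random priors

The menu is fixed, and the prior $\mathbf p$ is drawn at random and known to the agent. We call a density on $\mathbb R$ *unimodal* if it is bounded and its superlevel sets are intervals. We say that $\mathbf p$ has *independent unimodal log-weights* if
$$\mathbf p_k=\frac{e^{X_k}}{\sum_le^{X_l}},$$
where the $X_k$ are independent with unimodal densities. This covers independent Gaussian perturbations of the log-weights of any given prior. It also covers all Dirichlet laws, for which the $e^{X_k}$ are gamma variables. The uniform law on $\Delta$ corresponds to standard exponential variables $e^{X_k}$.

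## 3. On the distribution of the best constant

Subsect. 3.1 bounds the law of the number of signals in terms of the ranges. Subsect. 3.2 finds the worst agent with a given stake. Both concern the upper bound (1). The matching lower bound in [3] has no extension to all menus, since it fails at almost every prior for a finite menu.

### 3.1 The number of signals

**Theorem 3 (Domination by independent trials).** *Consider the Shannon case. Let $A$ be any menu, let $\lambda>0$, and let $\mathbf p$ have independent unimodal log-weights. Put*
$$\tau_k=\max_{t\in\mathbb R}\ \mathbb P\{t\le X_k\le t+r_k/\lambda\}, \tag{4}$$
*and let $\beta_1,\dots,\beta_n$ be independent Bernoulli variables with means $\tau_1,\dots,\tau_n$. Then, for every $j$,*
$$\mathbb P\{N_{A,\lambda}(\mathbf p)-1\ge j\}\le\mathbb P\{\beta_1+\dots+\beta_n\ge j\}. \tag{5}$$
*In particular,*
$$\mathbb P\{\Lambda_A(\mathbf p)\le\lambda\}\ge\prod_k(1-\tau_k),\qquad \mathbb E\,N_{A,\lambda}(\mathbf p)\le1+\sum_k\tau_k .$$

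Neither the number of actions nor the curvature of the menu appears in these bounds.

For the uniform law and unit ranges, put
$$L=e^{1/\lambda},\qquad z=\frac{\log L}{L-1}.$$
The function $t\mapsto e^{-t}-e^{-Lt}$ is largest at $z$, so every $\tau_k$ equals
$$\tau(\lambda)=e^{-z}(1-1/L)\le\frac1{e\lambda}. \tag{6}$$
The inequality holds because the density of $X_k$ is at most $1/e$. Hence, for any problem with payoffs in $[0,1]$, the number of signals beyond the first is dominated by a binomial variable with parameters $n$ and $\tau(\lambda)$.

To see that $\tau(\lambda)$ is the right number, let the agent name $m$ states and earn one if the true state is among them. Her menu is $A_{n,m}=\{\mathbf 1_S:|S|=m\}$, with $0<m<n$.

**Proposition 4.** *Consider the Shannon case, with $\mathbf p$ uniform on $\Delta$. Then*
$$\mathbb P\{\Lambda_{A_{n,m}}(\mathbf p)\le\lambda\}=\prod_{j=1}^{n-m}\frac{m+j}{mL+j}. \tag{7}$$
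*For fixed $\lambda,t>0$, each of the following holds as $n\to\infty$, for a suitable choice of $m=m(n)$:*

1. $\mathbb P\{\Lambda_{A_{n,m}}(\mathbf p)\le\lambda\}^{1/n}\to1-\tau(\lambda)$;
2. $\mathbb P\{\Lambda_{A_{n,m}}(\mathbf p)\le nt\}\to e^{-1/(et)}=\lim_n(1-\tau(nt))^n$;
3. $N_{A_{n,m},\lambda}(\mathbf p)/n\to\tau(\lambda)$ *in probability.*

Item 2 shows that the constant can grow linearly with the number of states at a typical prior, even with payoffs in $[0,1]$. It also gives the worst possible limit law of $\Lambda_A(\mathbf p)/n$.

### 3.2 The worst agent is undecided

We say that $\mathbf p$ is *centered at* $\bar p\in\Delta^\circ$ in each of two situations.

- **(S)** We are in the Shannon case, and $\mathbf p$ is Dirichlet with parameter vector $s\bar p$, for some $s>0$.
- **(Q)** We are in the quadratic case. The prior has density $f(\|p-\bar p\|)$ on the affine hull of $\Delta$, where $f$ is bounded and nonincreasing, and this density vanishes outside $\Delta^\circ$.

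The *fair version* of a menu charges for each action a fee equal to its expected payoff under $\bar p$:
$$\bar A=\{a-\langle\bar p,a\rangle\mathbf 1:\ a\in A\}.$$
All actions in $\bar A$ are optimal at $\bar p$. The menu of *fair bets* is
$$A^*=\{\mathbf 1_S-\bar p(S)\mathbf 1:\ S\subset K\},\qquad v_{A^*}(p)=\tfrac12\|p-\bar p\|_1 .$$

**Theorem 5 (Extremality of fair bets).** *Let $\mathbf p$ be centered at $\bar p$.*

1. *For every finite menu $A$ and every $\lambda>0$,*
$$\mathbb P\{\Lambda_A(\mathbf p)>\lambda\}\le\mathbb P\{\Lambda_{\bar A}(\mathbf p)>\lambda\}.$$
2. *For every menu $A$ with stake at most one and every $\lambda>0$,*
$$\mathbb P\{\Lambda_A(\mathbf p)>\lambda\}\le\mathbb P\{\Lambda_{A^*}(\mathbf p)>\lambda\}. \tag{8}$$
*The right side is also the supremum of the left side over flexible menus with stake at most one.*
3. *In situation (S), equality holds in (8) for all $\lambda$ if and only if $v_A-v_{A^*}$ is constant.*

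The proof gives the extremal law. In situations (S) and (Q) respectively, $\mathbb P\{\Lambda_{A^*}(\mathbf p)\le\lambda\}$ equals
$$\mathbb E\min_{S\subset K}\Big(\frac{L^{\bar p(S)}}{1+(L-1)\mathbf p(S)}\Big)^{s},
\qquad
\int_{\{\sum_k u_k=0\}}\min_{S\subset K}f\Big(\Big\|u+\frac{\mathbf 1_S-\frac{|S|}n\mathbf 1}{2\lambda}\Big\|\Big)\,du. \tag{9}$$

In [3], an undecided agent has the highest order of value for small information at the prior where she is undecided. Theorem 5 is a global counterpart. Indifference at $\bar p$, a prior of probability zero, makes the whole distribution of the constant as large as possible. For a seller of information who can set fees on a finite menu, fair fees maximize the number of buyers, whatever the price.

## 4. An insurance example

We now show that the entire dominating law in Theorem 3 can be approached, with a fixed number of states.

**Example 6.** States $1,\dots,n-1$ are rare losses, and state $n$ is the absence of a loss. Fix a price $\lambda>0$, indemnities $r_1,\dots,r_{n-1}>0$, and independent variables $\xi_1,\dots,\xi_{n-1}$ with arbitrary unimodal densities. For small $\delta>0$, the log-weights are
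$$X_k=\xi_k+\log\delta\quad(k<n),\qquad X_n=\sqrt\delta\,U,$$
where $U$ is uniform on $[0,1]$ and independent of the $\xi_k$.

The agent chooses a set $T\subset\{1,\dots,n-1\}$ of risks to insure. Premiums are due only if no loss occurs, so that
$$a^T_k=r_k\mathbf 1_{\{k\in T\}}\quad(k<n),\qquad a^T_n=-\delta\sum_{k\in T}\gamma_k .$$
To set the premiums, let $[z_k,z_k+r_k/\lambda]$ be a most likely interval of that length for $\xi_k$. Put $L_k=e^{r_k/\lambda}$ and $\gamma_k=\lambda(L_k-1)e^{z_k}$. Call this menu $A_\delta$.

In (4), the numbers $\tau_1,\dots,\tau_{n-1}$ do not depend on $\delta$, and $\tau_n=O(\sqrt\delta)$.

**Proposition 7.** *As $\delta\to0$, the variable $N_{A_\delta,\lambda}(\mathbf p)-1$ converges in law to $\beta_1+\dots+\beta_{n-1}$. Thus the two sides of (5) have the same limit for every $j$.*

**Proof.** A point $b\in B$ is the mean of $e^{a^T/\lambda}$ for some random set $T$. Let $t_k$ be the probability that $k\in T$. Every $t\in[0,1]^{n-1}$ can occur, and
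$$b_k=1+(L_k-1)t_k\quad(k<n),\qquad \log b_n=-\frac\delta\lambda\sum_k\gamma_kt_k+O(\delta^2).$$
For fixed $\xi$ and $U$, the objective $\delta^{-1}\langle e^X,\log b\rangle$ therefore differs from
$$\sum_{k<n}\Big[e^{\xi_k}\log\big(1+(L_k-1)t_k\big)-(L_k-1)e^{z_k}t_k\Big]$$
by an error that tends to zero uniformly over $B$. This function of $t$ is strictly concave, so the optimal $t$ converges to its maximizer $t^*$.

Let $F=\{k:0<t_k^*<1\}$. We have $k\in F$ exactly when $z_k<\xi_k<z_k+r_k/\lambda$, and then $t_k^*=(e^{\xi_k-z_k}-1)/(L_k-1)$. Hence $|F|$ has the law of $\beta_1+\dots+\beta_{n-1}$.

For $F\neq\emptyset$, the convex combinations of at most $|F|$ vertices of $[0,1]^F$ form a compact null set. Almost surely $t_F^*$ lies outside this set, and then so does the optimal $t_F$ for small $\delta$. Proposition 1 gives $\liminf_{\delta\to0}N_{A_\delta,\lambda}(\mathbf p)\ge|F|+1$ almost surely. Fatou's lemma yields the lower bound on each tail probability, and (5) yields the upper bound. ∎

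When losses are rare, the agent decides separately whether to investigate each risk. Theorem 3 says that no coupling of these decisions can make her need more signals, in distribution.

## 5. The marginal value of information

We now turn to small amounts of information, in the tradition of Radner and Stiglitz [13]. This section concerns the Shannon case.

### 5.1 Model and result

The agent observes, for a time $\theta$, a Brownian motion with unit variance and drift $\mu_k$ in state $k$, where $\mu$ is not constant. Let $\mathbf q^\theta$ be her posterior, and put $u_k=p_k(\mu_k-\langle p,\mu\rangle)$. By Bayes' rule, $(\mathbf q^\theta-p)/\sqrt\theta$ has bounded fourth moments as $\theta\to0$, and converges in law to $u$ times a standard Gaussian variable.

At almost every $p$, the function $v_A$ has a second-order expansion, with Hessian form $H_p$. Expanding $v_A$ and $h$ gives the marginal value per unit of information:
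$$\lim_{\theta\to0}\frac{\mathrm{VoI}_A(\mathbf q^\theta)}{I(\mathbf q^\theta)}=\frac{H_p(u)}{\Phi_p(u)}\le\Lambda_A(p),\qquad\text{where }\ \Phi_p(u)=\sum_k\frac{u_k^2}{p_k}. \tag{10}$$
Let $M_{A,\lambda}(p)$ count the eigenvalues of $H_p$ relative to $\Phi_p$, on $\{\sum_ku_k=0\}$, that exceed $\lambda$. This is the largest dimension of a space of drifts, modulo constants, whose nonzero elements all have marginal value above $\lambda$.

For a finite menu, $M_{A,\lambda}=0$ almost everywhere. Our extremal menus so far are finite, so one might expect better bounds at the margin. The second part of the next theorem rules this out.

**Theorem 8 (Bounds on marginal values).**

1. *Under the assumptions of Theorem 3,*
$$\mathbb P\{M_{A,\lambda}(\mathbf p)=0\}\ge\prod_k(1-\tau_k),\qquad \mathbb E\,M_{A,\lambda}(\mathbf p)\le\sum_k\tau_k .$$
2. *Let $A$ have positive ranges and stake, let $\lambda'>\lambda>0$, and let $\mathbf p$ have a density. There are flexible menus $A_i$, with ranges and stake at most those of $A$, such that*
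$$\mathbb P\{M_{A_i,\lambda}(\mathbf p)\ge N_{A,\lambda'}(\mathbf p)-1\}\to1 .$$

We do not prove the full domination (5) for $M_{A,\lambda}$.

### 5.2 Examples

**Corollary 9.** *Fix $\lambda,t>0$.*

1. *In situation (S), the supremum of $\mathbb P\{M_{A,\lambda}(\mathbf p)\ge1\}$ over flexible menus with stake at most one equals $\mathbb P\{\Lambda_{A^*}(\mathbf p)>\lambda\}$.*
2. *For the uniform prior, the following limits hold as $n\to\infty$. The extrema are over flexible menus with payoffs in $[0,1]$.*

| Quantity | Limit |
|---|---|
| $\inf_A\mathbb P\{M_{A,\lambda}(\mathbf p)=0\}^{1/n}$ | $1-\tau(\lambda)$ |
| $\inf_A\mathbb P\{M_{A,nt}(\mathbf p)=0\}$ | $e^{-1/(et)}$ |
| $\sup_A\mathbb E\,M_{A,\lambda}(\mathbf p)/n$ | $\tau(\lambda)$ |

**Proof.** One inequality in each statement follows from (8), (10) and item 1 of Theorem 8. For the other, apply item 2 of Theorem 8 to $A^*$, or to the menus of Proposition 4, with the price multiplied by $1+\eta$. A menu with ranges at most one can be translated into $[0,1]^K$ without changing any value of information. Take the limit in $n$ where relevant, then let $\eta\downarrow0$. ∎

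## 6. Related literature

De Lara and Gossner [3] obtain the order of the value of information at a given prior. Our results give the extremal distribution of the constant in their upper bound. Whitmeyer [17] shows that the value of an optimally used quantity of information is concave in that quantity. In our setting, $\Lambda_A$ is the slope of this function at zero. Li, Hartline, Shan and Wu [8] find V-shaped value functions to be optimal or nearly optimal for rewarding a given information structure at a given prior. In Theorem 5, the prior is random and the agent chooses her information.

Proposition 1 comes from Matějka and McKay [9] and Caplin, Dean and Leahy [2]. The geometric form we use, and the menu $\lambda\log B$ in the proof of Theorem 8, follow Müller-Itten, Armenter and Stangebye [11]. Discreteness of optimal choice is studied in [7]. Carathéodory's theorem gives $N_{A,\lambda}\le n$. We know of no earlier bound on the distribution of this number that is uniform over decision problems.

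Counting good points by shifting each point by its optimal action is an established idea. Ta-Shma [16] uses it to prove the isolation lemma with a product bound (see also [5]), and the case $j=1$ of (5) is a continuous analogue of his result. The same idea underlies the Alexandrov–Bakelman–Pucci method, and Schütt and Werner [15] give a related sharp estimate for balls rolling inside a convex body. Our proof of Theorem 5 combines this idea with an exponential form of the Dirichlet density that is also central to Pal and Wong [12].

The cases $j\ge2$ of (5) need a different argument. We read a dimension off a Jacobian matrix, as is done for projections on cones in [1, 10]. We then turn eigenvalues into Bernoulli variables, as in the theory of determinantal processes [6]. The new step is to weight the Jacobian so that its expected characteristic polynomial depends on the menu only through the ranges.

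## References

[1] D. Amelunxen, M. Lotz, M. McCoy, J. Tropp, Living on the edge: phase transitions in convex programs with random data, *Inf. Inference* 3 (2014).

[2] A. Caplin, M. Dean, J. Leahy, Rational inattention, optimal consideration sets, and stochastic choice, *Rev. Econ. Stud.* 86 (2019).

[3] M. De Lara, O. Gossner, Payoffs-beliefs duality and the value of information, *SIAM J. Optim.* 30 (2020); arXiv:1908.01633.

[4] L. Evans, R. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[5] V. Faber, D. Harris, Tight bounds and conjectures for the isolation lemma, arXiv:1604.07035.

[6] J. B. Hough, M. Krishnapur, Y. Peres, B. Virág, Determinantal processes and independence, *Probab. Surv.* 3 (2006).

[7] J. Jung, J. H. Kim, F. Matějka, C. Sims, Discrete actions in information-constrained decision problems, *Rev. Econ. Stud.* 86 (2019).

[8] Y. Li, J. Hartline, L. Shan, Y. Wu, Optimization of scoring rules, arXiv:2007.02905.

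[9] F. Matějka, A. McKay, Rational inattention to discrete choices, *Amer. Econ. Rev.* 105 (2015).

[10] M. Meyer, M. Woodroofe, On the degrees of freedom in shape-restricted regression, *Ann. Statist.* 28 (2000).

[11] M. Müller-Itten, R. Armenter, Z. Stangebye, Rational inattention via ignorance equivalence, Federal Reserve Bank of Philadelphia Working Paper 21-29.

[12] S. Pal, T.-K. L. Wong, Multiplicative Schrödinger problem and the Dirichlet transport, arXiv:1807.05649.

[13] R. Radner, J. Stiglitz, A nonconcavity in the value of information, in *Bayesian Models in Economic Theory*, Elsevier, 1984.

[14] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[15] C. Schütt, E. Werner, The convex floating body, *Math. Scand.* 66 (1990).

[16] N. Ta-Shma, A simple proof of the isolation lemma, *Electronic Colloquium on Computational Complexity* (2015).

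[17] M. Whitmeyer, Call the dentist! A (con-)cavity in the value of information, arXiv:2404.01190.

## A. Appendix

Dividing all payoffs by $\lambda$ reduces any statement about a single price to $\lambda=1$. We use this normalization whenever $\lambda$ is not displayed.

### A.1 The model in dual variables

**Proof of Proposition 1.** The objective is strictly concave, and (2) is its first-order condition. Given $\mathbf q$, choose an optimal action $\mathbf a$ as a measurable function of $\mathbf q$, and put $\tilde b=\mathbb E\,e^{\mathbf a}\in B$. The inequality $\log t\le t-1$ gives
$$\mathbb E\,v_A(\mathbf q)-I(\mathbf q)-\langle p,\log\tilde b\rangle
=\sum_k\mathbb E\Big[\mathbf q_k\log\frac{p_ke^{\mathbf a_k}}{\mathbf q_k\tilde b_k}\Big]
\le\sum_k\mathbb E\Big[\frac{p_ke^{\mathbf a_k}}{\tilde b_k}-\mathbf q_k\Big]=0 .$$
The net payoff is thus at most $\langle p,\log b\rangle$, and equality forces $\tilde b=b$. A structure with $N$ values that attains this bound therefore yields (3) with at most $N$ terms.

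Conversely, assume (3). By (2), each $q^i$ has total mass at most one. Since $\sum_i\nu_iq^i=p$, each has mass exactly one. Playing $a^i$ at $q^i$ gives the net payoff $\sum_i\nu_i\langle q^i,a^i-\log(q^i/p)\rangle=\langle p,\log b\rangle$. ∎

In a representation (3) with $N$ minimal, the points $e^{a^i}$ are affinely independent, and hence so are the $q^i$.

For either choice of $h$, define
$$\psi(y)=\max_{q\in\Delta}\,[\langle q,y\rangle-h(q)],\qquad y\in\mathbb R^K .$$
The maximizer $\pi(y)$ is unique, so $\psi$ is convex and $C^1$, with gradient $\pi$. Moreover $\psi(y+t\mathbf 1)=\psi(y)+t$. For $p\in\Delta^\circ$, we have $\pi(y)=p$ if and only if $y-\nabla h(p)\in\mathbb R\mathbf 1$.

**Lemma 10.** *Let $p=\pi(y)\in\Delta^\circ$. Then $\Lambda_A(p)\le1$ if and only if some $a\in A$ satisfies*
$$\psi(y+\tilde a-a)\le\psi(y)\qquad\forall\,\tilde a\in A. \tag{11}$$
*There is at most one such $a$.*

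**Proof.** Put $D(q)=h(q)-h(p)-\langle q-p,y\rangle$. Then $I(\mathbf q)=\mathbb E\,D(\mathbf q)$, and $D(q)=O(\|q-p\|^2)$ on $\Delta$. Since $\psi(y+u)-\psi(y)=\max_q[\langle q,u\rangle-D(q)]$, condition (11) reads
$$0\le v_A(q)-\langle q,a\rangle\le D(q)\qquad\forall q\in\Delta. \tag{12}$$
This makes $\langle\cdot,a\rangle$ the first-order expansion of $v_A$ at $p$, so $a$ is unique. Taking expectations in (12) gives $\Lambda_A(p)\le1$.

Conversely, suppose $\Lambda_A(p)\le1$, and let $a$ be optimal at $p$. Let $\mathbf q$ equal $q$ with probability $\varepsilon$, and $p-\frac{\varepsilon}{1-\varepsilon}(q-p)$ otherwise. Then
$$\varepsilon\,[v_A(q)-\langle q,a\rangle]\le\mathrm{VoI}_A(\mathbf q)\le I(\mathbf q)=\varepsilon D(q)+O(\varepsilon^2).$$
Letting $\varepsilon\to0$ gives (12). ∎

### A.2 Background on densities, Jacobians and smoothing

We use two classical theorems [4]. A locally Lipschitz map between Euclidean spaces is differentiable almost everywhere (Rademacher). A finite convex function has a second-order expansion almost everywhere (Alexandrov).

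**Lemma 11.** *Let $g$ be a unimodal density, $r\ge0$, and $\tau=\sup_t\int_t^{t+r}g$. The supremum is attained, and*
$$\int\min\{g(t),g(t+r)\}\,dt=1-\tau .$$
*Moreover, $\int ug\le\tau$ whenever $0\le u\le1$ and $\int u\le r$.*

**Proof.** Let $\ell(s)$ be the length of the interval $\{g>s\}$. Integrating over levels gives $\int ug\le\int_0^\infty\min\{\ell(s),r\}\,ds$. These intervals are nested. Up to endpoints, some interval of length $r$ therefore contains all the shorter ones and lies in all the longer ones. Its indicator attains the bound, so $\tau=\int_0^\infty\min\{\ell(s),r\}\,ds$. Finally, the displayed integral equals $\int_0^\infty(\ell(s)-r)_+\,ds=1-\tau$. ∎

**Lemma 12.** *Let $G:\mathbb R^j\to\mathbb R^j$ be locally Lipschitz, with $G(x)-x$ bounded and $\det G'\ge0$ almost everywhere. Then $\int u(G(x))\det G'(x)\,dx=\int u$ for every Borel function $u\ge0$.*

**Proof.** First let $u$ be continuous with compact support. The mollifications of $G$ are smooth and uniformly within bounded distance of the identity. They are therefore proper and of degree one, and the degree formula gives the identity for them. Their integrands are supported in a fixed compact set, on which the derivatives converge boundedly almost everywhere. The identity passes to $G$. Hence the image under $G$ of the nonnegative measure $\det G'(x)\,dx$ is Lebesgue measure. ∎

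Let $\sigma_A(w)=\max_{a\in A}\langle w,a\rangle$ be the support function. By homogeneity, it has a second-order expansion at $p\in\Delta^\circ$ whenever $v_A$ does.

**Lemma 13.** *For every menu $A$, there are flexible menus $A^\varepsilon$ such that $\sigma_{A^\varepsilon}\to\sigma_A$ locally uniformly as $\varepsilon\to0$. In particular, ranges and stakes converge. The Hessians converge at every $w\ne0$ where $\sigma_A$ has a second-order expansion.*

**Proof.** Let $\eta$ be a smooth radial probability density supported in $\{1/2\le\|\zeta\|\le1\}$. By [14, Theorem 3.4.1], the function $w\mapsto\int\sigma_A(w+\varepsilon\|w\|\zeta)\,\eta(\zeta)\,d\zeta$ is a support function, smooth away from the origin. Add $\varepsilon\|w\|$. The Hessian becomes positive definite on $w^\perp$, so the corresponding body $A^\varepsilon$ has smooth boundary and positive curvature [14, Sect. 2.5]. Locally uniform convergence is clear.

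At the given point $w$, write $\sigma_A=Q+R$, with $Q$ a polynomial of degree at most two and $R(\tilde w)=o(\|\tilde w-w\|^2)$. Averaging changes $Q$ by a constant times $\varepsilon^2\|\cdot\|^2$. The averaging kernel is
$$(\varepsilon\|w\|)^{-n}\,\eta\big((\tilde w-w)/(\varepsilon\|w\|)\big).$$
Its second derivatives in $w$ are $O(\varepsilon^{-n-2})$ and are supported in a ball of radius $O(\varepsilon)$ around $w$. Thus $R$ contributes $o(1)$ to the Hessian. ∎

### A.3 Proofs of the results in Sects. 3 and 5

#### A.3.1 The number of signals

**Proof of Theorem 3.** Translating the menu changes no value of information, so we assume $A\subset\prod_k[0,r_k]$. For $x\in\mathbb R^K$, let $b(x)$ and $N(x)$ be given by Proposition 1 at the prior proportional to $e^x$. Put
$$c(x)=\log b(x)\in\prod_k[0,r_k],\qquad y(x)=x-c(x).$$

*Step 1: the Jacobian of $y$ has its eigenvalues in $[0,1]$.* Take two weight vectors $w=e^x$ and $\tilde w=e^{\tilde x}$, with maximizers $b$ and $\tilde b$. Adding their first-order conditions gives $\langle w/b-\tilde w/\tilde b,\ b-\tilde b\rangle\ge0$, that is,
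$$\sum_k\frac{w_k(b_k-\tilde b_k)^2}{b_k\tilde b_k}\le\sum_k\frac{(w_k-\tilde w_k)(b_k-\tilde b_k)}{\tilde b_k}. \tag{13}$$
By the Cauchy–Schwarz inequality, $b$ is locally Lipschitz, and so are $c$ and $y$. Each set $\{N\le j\}$ is closed, by (3) and compactness of $A$. In particular, $N$ is measurable.

Let $x$ be a point of differentiability, and put $W=\mathrm{diag}(e^x)$. As a function of $w$, the vector $c$ is the gradient of the convex function $\max_{b\in B}\langle w,\log b\rangle$. Hence $c'(x)W^{-1}$ is symmetric, and so is
$$P=W^{1/2}c'(x)W^{-1/2}.$$
Take $\tilde x=x+\varepsilon W^{-1/2}u$ in (13), divide by $\varepsilon^2$, and let $\varepsilon\to0$. This gives $\|Pu\|^2\le\langle u,Pu\rangle$ for all $u$. Therefore
$$y'(x)=W^{-1/2}(\mathrm{Id}-P)W^{1/2},\qquad 0\preceq P\preceq\mathrm{Id}. \tag{14}$$
Since $W$ is diagonal, all principal minors of $y'(x)$ are nonnegative.

*Step 2: each additional signal lowers the rank.* Take a minimal representation (3) of $b(x)$, and let $\Sigma$ be the simplex spanned by the points $e^{a^i}$. It has dimension $N(x)-1$ and contains $b(x)$ in its relative interior.

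By (2), $b(x)$ maximizes $\langle e^{y(x)},\cdot\rangle$ over $B$, and hence so does every $\tilde b\in\Sigma$. For $\tilde x=y(x)+\log\tilde b$, we have $e^{\tilde x}/\tilde b=e^{y(x)}$. Condition (2) then shows that $b(\tilde x)=\tilde b$, so $y(\tilde x)=y(x)$. Thus $y$ is constant on a smooth manifold of dimension $N(x)-1$ through $x$, and
$$\operatorname{rank}y'(x)\le n-(N(x)-1). \tag{15}$$

*Step 3: the weighted minors have known expectations.* Let $g_k$ be the density of $X_k$, and put $\hat g_k(t)=\min\{g_k(t),g_k(t+r_k)\}$. Since $y_k(x)\le x_k\le y_k(x)+r_k$, unimodality gives $\hat g_k(y_k(x))\le g_k(x_k)$. With the convention $0/0=0$, define
$$\omega_k(x)=\frac{\hat g_k(y_k(x))}{g_k(x_k)}\in[0,1],\qquad\Omega(x)=\mathrm{diag}(\omega(x)).$$
Fix a nonempty $S\subset K$. For almost every $x_{K\setminus S}$, the map $x_S\mapsto y_S(x)$ satisfies the assumptions of Lemma 12, by Step 1 and Fubini's theorem. Lemmas 12 and 11 give
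$$
\begin{aligned}
\mathbb E\det\big(\Omega(X)y'(X)\big)_{SS}
&=\int\Big[\int\prod_{k\in S}\hat g_k(y_k(x))\,\det y'(x)_{SS}\,dx_S\Big]\prod_{k\notin S}g_k(x_k)\,dx_{K\setminus S}\\
&=\prod_{k\in S}\int\hat g_k=\prod_{k\in S}(1-\tau_k).
\end{aligned}
$$
Expanding in principal minors, we obtain, for every real $t$,
$$\mathbb E\det\big(\mathrm{Id}+t\,\Omega(X)y'(X)\big)=\prod_k\big(1+t(1-\tau_k)\big). \tag{16}$$

*Step 4: a coupling.* By (14), the matrix $\Omega y'$ has the same characteristic polynomial as $\Omega^{1/2}(\mathrm{Id}-P)\Omega^{1/2}$. Its eigenvalues $\alpha_1,\dots,\alpha_n$ therefore lie in $[0,1]$. By (15), at least $N-1$ of them vanish.

Conditionally on $X$, let $V$ be a sum of independent Bernoulli variables with means $\alpha_1(X),\dots,\alpha_n(X)$. Then, almost surely,
$$N(X)-1\le n-V .$$
On the other hand, $\mathbb E(1+t)^V=\mathbb E\prod_i(1+t\alpha_i(X))$ is the left side of (16). The right side is the same generating function for $\sum_k(1-\beta_k)$. Hence $n-V$ has exactly the law of $\sum_k\beta_k$, which proves (5). ∎

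**Proof of Proposition 4.** Let $w_k=e^{X_k}$ be independent standard exponential variables. By (2), $b=e^{\mathbf 1_S/\lambda}$ if and only if $\min_{k\in S}w_k\ge L\max_{l\notin S}w_l$. These events are disjoint for different $S$. The maximum has the law of $\sum_{j=1}^{n-m}E_j/j$, with independent standard exponential variables $E_j$. The probability in (7) is thus
$$\binom nm\,\mathbb E\,e^{-mL\max_{l\notin S}w_l}=\binom nm\prod_{j=1}^{n-m}\frac j{j+mL}=\prod_{j=1}^{n-m}\frac{m+j}{mL+j}.$$

*Item 1.* Let $m/n\to\alpha\in(0,1)$, and put $\kappa=1-\alpha+\alpha L$. By Riemann sums, $n^{-1}$ times the logarithm of (7) tends to
$$-\alpha\log\alpha+\alpha L\log(\alpha L)-\kappa\log\kappa .$$
Choose $\alpha=e^{-Lz}/(1-\tau(\lambda))$. Since $Le^{-Lz}=e^{-z}$, we have $\kappa=1/(1-\tau(\lambda))$, $\alpha=\kappa e^{-Lz}$ and $\alpha L=\kappa e^{-z}$. The limit is then $-\log\kappa$, as required.

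*Item 2.* Take $m=\lfloor n/e\rfloor$ and $\lambda=nt$. The logarithm of (7) is $-\sum_j\log\big(1+\frac{m(L-1)}{m+j}\big)$. It tends to $-1/(et)$, because $m(L-1)\to1/(et)$ and $\sum_j1/(m+j)\to1$. By (6), also $n\tau(nt)\to1/(et)$.

*Item 3.* Here $B=\{b\in[1,L]^K:\sum_kb_k=n+m(L-1)\}$. Write $[u]$ for the point of $[1,L]$ nearest to $u$. The maximizer is $b_k=[w_k/\zeta]$, where the multiplier $\zeta>0$ makes the sum correct.

Choose $m$ so that $1+(L-1)m/n\to\mathbb E\,[w_1/z]$. The function $\zeta\mapsto\mathbb E\,[w_1/\zeta]$ is strictly decreasing, so the law of large numbers gives $\zeta\to z$ in probability. For $F=\{k:\zeta<w_k<L\zeta\}$, it follows that $|F|/n\to\tau(\lambda)$ in probability.

If (3) held with fewer than $|F|$ terms, then $w_F=\zeta b_F$ would lie in the span of fewer than $|F|$ vectors of $\{1,L\}^F$. There are finitely many choices of $F$ and of such proper subspaces, so this has probability zero. Hence $N_{A_{n,m},\lambda}(\mathbf p)\ge|F|$ almost surely. Theorem 3 gives the matching upper bound. ∎

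#### A.3.2 The worst agent

**Proof of Theorem 5.** Let $Y=\mathbb R^K/\mathbb R\mathbf 1$, with a Lebesgue measure. The map $\pi$ is a diffeomorphism from an open set $Y^\circ\subset Y$ onto $\Delta^\circ$. The function $\varphi(y)=\psi(y)-\langle\bar p,y\rangle$ is well defined and convex on $Y$. Let $\rho$ be the density of $\pi^{-1}(\mathbf p)$, extended by zero outside $Y^\circ$.

*Step 1: $\rho$ is a nonincreasing function of $\varphi$.* In situation (S), $\psi(y)=\log\sum_ke^{y_k}$ and $Y^\circ=Y$. The Jacobian of $\pi$ is proportional to $\prod_k\pi_k$. Hence $\rho$ is proportional to $\prod_k\pi_k^{s\bar p_k}=e^{-s\varphi}$.

In situation (Q), $\pi$ is affine on $Y^\circ$, and there $\varphi=\|\pi-\bar p\|^2-\|\bar p\|^2$. Let $R$ be the distance from $\bar p$ to the relative boundary of $\Delta$, so that $f=0$ on $[R,\infty)$. Convexity along rays from $\pi^{-1}(\bar p)$ gives $\varphi\ge R^2-\|\bar p\|^2$ outside $Y^\circ$. Hence $\rho$ is proportional to $f\big((\varphi+\|\bar p\|^2)^{1/2}\big)$ on all of $Y$.

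*Step 2: an exact formula for finite menus.* For any menu, the function $\Psi_A(y)=\max_{a\in A}\psi(y+a)$ is convex, hence differentiable almost everywhere. At such a point, every maximizer $a$ satisfies
$$\pi(y+a)=\nabla\Psi_A(y). \tag{17}$$
If this belief lies in $\Delta^\circ$, two maximizers differ by a multiple of $\mathbf 1$. They give the same value of $\psi$, so they coincide. Otherwise, $\rho(y+a)=0$ for every maximizer. Thus, for a maximizer $a(y)$, the number $\rho_A(y)=\rho(y+a(y))$ is well defined almost everywhere.

Let $A$ be finite, and let $R_a\subset Y$ be the set where $a$ is a maximizer. By Lemma 10, the set $\{y\in Y^\circ:\Lambda_A(\pi(y))\le1\}$ is the disjoint union of the sets $Y^\circ\cap(R_a+a)$. Therefore
$$\mathbb P\{\Lambda_A(\mathbf p)\le1\}=\sum_{a\in A}\int_{R_a}\rho(y+a)\,dy=\int_Y\rho_A\ \ge\int_Y\min_{a\in A}\rho(y+a)\,dy. \tag{18}$$
If $\langle\bar p,a\rangle=0$ for all $a\in A$, maximizing $\psi(y+a)$ is the same as maximizing $\varphi(y+a)$. Step 1 then gives equality in (18).

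The last integral is the same for $A$ and $\bar A$, since these menus have the same image in $Y$. This proves item 1. Applied to $A^*/\lambda$, the equality gives (9).

*Step 3: item 2.* Modulo $\mathbb R\mathbf 1$, an action with stake at most one lies in $[0,1]^K$, so it is a convex combination of elements of $A^*$. This remains true after both menus are divided by $\lambda$. Convexity of $\varphi$ and Step 1 give, for almost every $y$,
$$\rho(y+a)\ge\min_{a^*\in A^*}\rho(y+a^*)=\rho_{A^*}(y)\qquad\forall a\in A. \tag{19}$$
Take increasing finite sets $A_i\subset A$ with dense union. Then $v_{A_i}\to v_A$ uniformly. If $\Lambda_{A_i}(p)\le1$ for infinitely many $i$, it follows that $\Lambda_A(p)\le1$. By (18) and (19),
$$\mathbb P\{\Lambda_A(\mathbf p)\le1\}\ge\limsup_i\int_Y\rho_{A_i}\ge\int_Y\rho_{A^*}=\mathbb P\{\Lambda_{A^*}(\mathbf p)\le1\}. \tag{20}$$
This is (8).

For the supremum over flexible menus, apply Lemma 13 to $A^*$ and rescale the approximations to stake one. If $\Lambda_{A^*}(p)>\lambda$, some $\mathbf q$ has $\mathrm{VoI}_{A^*}(\mathbf q)>\lambda I(\mathbf q)$. The same strict inequality eventually holds for the approximations. Fatou's lemma completes item 2.

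*Step 4: item 3.* In situation (S), $\rho$ is continuous and $a(y)$ is unique almost everywhere. At such points, the maximizers over $A_i$ converge to $a(y)$. Fatou's lemma refines (20) to
$$\mathbb P\{\Lambda_A(\mathbf p)\le1\}\ge\int_Y\rho_A\ge\int_Y\rho_{A^*}.$$
Equality and (19) force $\varphi(y+a(y))=\max_{a^*\in A^*}\varphi(y+a^*)$ almost everywhere. The function $\varphi$ is strictly convex on $Y$, and $a(y)$ is a convex combination of elements of $A^*$ in $Y$. So $a(y)$ coincides in $Y$ with a maximizer over $A^*$. By (17), $\nabla\Psi_A=\nabla\Psi_{A^*}$ almost everywhere.

Restoring the price, equality in (8) for all $\lambda$ makes $\Psi_{A/\lambda}-\Psi_{A^*/\lambda}$ constant for each $\lambda$. As $\lambda\to\infty$, we have $\lambda(\Psi_{A/\lambda}-\psi)\to v_A\circ\pi$ pointwise, and likewise for $A^*$. Hence $v_A-v_{A^*}$ is constant. Conversely, two value functions that differ by a constant give the same value of information. ∎

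#### A.3.3 Marginal values

**Proof of Theorem 8.** *Item 1.* The first bound follows from (10) and Theorem 3.

For the second, put $W=\mathrm{diag}(e^x)$ and $Q(x)=W^{1/2}\nabla^2\sigma_A(e^x)W^{1/2}$. This positive semidefinite matrix is defined almost everywhere. By homogeneity, it depends only on the prior $p$ proportional to $e^x$, and it annihilates $\sqrt p$. The substitution $u=\sqrt p\,\zeta$, with $\zeta\perp\sqrt p$, shows that its other eigenvalues are those of $H_p$ relative to $\Phi_p$.

Truncate the eigenvalues of $Q/\lambda$ at one. The resulting matrix has trace at least $M_{A,\lambda}$, and it is dominated by both $Q/\lambda$ and $\mathrm{Id}$. Hence
$$M_{A,\lambda}\le\sum_k\min\{Q_{kk}/\lambda,\,1\}.$$
On almost every line parallel to the $k$th axis, $Q_{kk}$ is almost everywhere the derivative of $x_k\mapsto(\partial_k\sigma_A)(e^x)$, where $\partial_k$ is the right partial derivative. This function is nondecreasing, with total increase at most $r_k$. Thus $\int\min\{Q_{kk}/\lambda,1\}\,dx_k\le r_k/\lambda$. By Lemma 11 and independence, the $k$th term has expectation at most $\tau_k$.

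*Item 2.* Form the set $B$ at price $\lambda'$, and consider the menu $\hat A=\{\lambda'\log b:b\in B\}$. Bounds on coordinates and on ratios of coordinates survive convex combinations. So the ranges and stake of $\hat A$ are at most those of $A$. By Proposition 1, for $p\in\Delta^\circ$,
$$(v_{\hat A}-\lambda'h)(p)=\max_{\mathbb E\mathbf q=p}\mathbb E\,(v_A-\lambda'h)(\mathbf q). \tag{21}$$

Let $N=N_{A,\lambda'}(p)$, and take the affinely independent optimal posteriors $q^1,\dots,q^N$ given by Proposition 1. Their simplex contains $p$ in its relative interior. By (21), on this simplex, $v_{\hat A}-\lambda'h$ lies above the affine interpolation of the values $(v_A-\lambda'h)(q^i)$, and touches it at $p$.

If $v_{\hat A}$ has a second-order expansion at $p$, its Hessian form is therefore at least $\lambda'\Phi_p$ on a subspace of dimension $N-1$. So at least $N-1$ of its eigenvalues relative to $\Phi_p$ are at least $\lambda'$.

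Fix $\kappa\in(\lambda/\lambda',1)$, and put $A_i=\kappa\hat A^{1/i}$, using Lemma 13. These menus are flexible. For large $i$, their ranges and stake are at most those of $A$, because the latter are positive. The Hessians converge almost everywhere and $\kappa\lambda'>\lambda$. Hence, for almost every $p$, we have $M_{A_i,\lambda}(p)\ge N_{A,\lambda'}(p)-1$ for all large $i$. Since $\mathbf p$ has a density, the claim follows. ∎
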